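# A SHARP TAIL CONDITION FOR UNIMODAL DENSITY ESTIMATION BY TILTING A GAUSSIAN KERNEL ESTIMATOR

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hall and Huang (2002) made a kernel density estimator unimodal by reweighting the data so as to move the estimator as little as possible in $L_2$. Their condition for this to cost nothing, to first order, can hold only for compactly supported densities. For the Gaussian kernel, bandwidths $h\asymp n^{-\gamma}$ with $0<\gamma<1/3$, and bounded unimodal densities whose derivative is nonzero almost everywhere on the support, we give a necessary and sufficient condition for the constrained and unconstrained estimators to differ by $o_p\{(nh)^{-1/2}\}$ in $L_2$. Normal and power-law tails satisfy it. Tails of size $|x|^{-1}(\log|x|)^{-1-a}$ satisfy it if and only if $a>5/2$. Under the same tail condition we find the exact first-order gain from intervals on which the density is constant. For compactly supported kernels, under Hall and Huang's smoothness and bandwidth assumptions, their tail hypothesis can be replaced by a finite moment of order $5/2$.

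*Key words and phrases:* Band-limited function, heavy tails, integrated squared error, mode, positive quadrature, spacings, tilting.

## 1. Introduction

A kernel estimate of a unimodal density usually has extra bumps, most visibly where the data are sparse. Hall and Huang (2002), building on Hall and Presnell (1999), removed them by giving the observations unequal weights. Their main result, Theorem 3.3 of that paper, bounds the integrated squared error of the tilted estimator. It also gives a condition under which this error is asymptotic to that of the ordinary estimator.

That theorem assumes two derivatives, nonzero curvature at the mode and a bandwidth of size $n^{-1/5}$. Its most serious restriction concerns the tails. We show in Section 4.1 that its condition for asymptotic equality forces compact support, so even the normal density is excluded. For the Cauchy density its error bound is no better than $n^{-1/5}$, whereas the ordinary estimator attains $n^{-4/5}$.

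In this paper we determine how the tails affect the same estimator when the kernel is Gaussian, as in Hall and Huang's numerical work. Suppose the density is bounded and unimodal, and the bandwidth $h$ is polynomially small with $nh^3\to\infty$. Then the tails cost as much as discarding the part of the density below a level of order $(\log n)^{3/2}/(nh)$ and spreading its mass evenly over the rest. We prove upper and lower bounds of this form, which differ only in the constant multiplying the level. Under mild further conditions they yield a necessary and sufficient condition for first-order equivalence. The density need not be continuous, and no curvature is required at its mode. We also return to Hall and Huang's compactly supported kernels, and extend their equivalence result to unbounded supports.

Theory for weighted kernel estimators under shape constraints has since been developed by Carroll, Delaigle and Hall (2011) and Du, Parmeter and Racine (2024). Hall and Kang (2005) addressed unimodality and heavy tails by moving the data rather than reweighting them. Equivalence results for isotonised or rearranged kernel estimators were given by Mammen (1991), van der Vaart and van der Laan (2003) and Birke (2009). The estimators in these last four papers need not be mixtures of kernels centred at the observations, and that requirement is the source of the difficulty here. We know of no earlier lower bound, or necessary tail condition, for unimodal tilting.

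Our proofs borrow several ideas. Lemma 5.1 is a positive quadrature formula of a known type (see Mhaskar, Narcowich and Ward (2001)), obtained by the iteration used in irregular sampling (Feichtinger and Gröchenig (1992)). Lemma 5.2 makes quantitative the variation-diminishing property of the Gaussian kernel (Karlin (1968)). The test function in Lemma 5.4 is in the spirit of Beurling and Selberg (see Vaaler (1985)). Ripples and flatness of Gaussian mixtures with chosen centres were studied by Kashyap and Krishnapur (2020) and Polyanskiy and Wu (2020). The gain on flat intervals parallels the adaptivity of unimodal least squares (Chatterjee and Lafferty (2019)).

## 2. Methodology

Let $X_1,\ldots,X_n$ be independent copies of $X$, which has law $P$ and density $f$. Call a function *unimodal* if, for some $m$, it is nondecreasing on $(-\infty,m]$ and nonincreasing on $[m,\infty)$. Given a kernel $K$, a nonrandom bandwidth $h=h(n)$ and a probability vector $p$, put
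$$\hat f(x|p)=\sum_{i=1}^n p_iK_h(x-X_i),\qquad K_h(x)=h^{-1}K(x/h).$$
Write $\hat f$ for the ordinary estimator, in which each $p_i=1/n$, and $\|\cdot\|$ for the $L_2$ norm.

Hall and Huang's estimator is $\tilde f=\hat f(\cdot|\hat p)$, where $\hat p$ minimises $\|\hat f(\cdot|p)-\hat f\|$ among those $p$ for which $\hat f(\cdot|p)$ is unimodal. For unimodal $K$ these vectors form a nonempty compact set, and our results hold for any measurable choice of minimiser. We do not consider the variants based on power divergences.

To describe the tails, for $0<t<\sup f$ define
$$S(t)=\{x:f(x)>t\},\qquad \ell(t)=|S(t)|,\qquad \lambda(t)=\int_{\{f\le t\}}f,$$
where $|\cdot|$ denotes Lebesgue measure, and
$$\tau(t)=\int_{\{f\le t\}}f^2+\frac{\lambda(t)^2}{\ell(t)}.\tag{2.1}$$
Among densities that vanish outside $S(t)$, the closest to $f$ in $L_2$ is
$$f^{[t]}=\{f+\lambda(t)/\ell(t)\}1_{S(t)},$$
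and $\tau(t)=\|f^{[t]}-f\|^2$. Thus $\tau$ is nondecreasing, and $\tau(t)\to0$ as $t\downarrow0$. The relevant level and the relevant normalisation of $\tau$ are
$$t_n=\frac{(\log n)^{3/2}}{nh},\qquad \Psi(t)=\frac{\tau(t)\{\log(1/t)\}^{3/2}}{t}.\tag{2.2}$$

The exponent $3/2$ has a heuristic explanation. Where $f$ is close to $t$, an interval of length $\delta h$ is free of data with probability about $e^{-nht\delta}$. Whatever the weights, such a gap forces a monotone Gaussian mixture to fall by a proportion of about $e^{-C/\delta^2}$. The product of these two quantities, maximised over $\delta$, is $\exp\{-C'(nht)^{2/3}\}$. There are polynomially many places at which a gap can occur, so the falls accumulate once $(nht)^{2/3}$ is less than a small multiple of $\log n$.

## 3. Theoretical Properties

Put $\sigma=(nh)^{-1/2}$, $R=\int K^2$ and $\mathrm{MISE}=E\|\hat f-f\|^2$. Let $A$ be the set of points at which $f$ has a finite, nonzero derivative. Let $\mathcal F$ be the open set of points near which $f$ is constant, and put $\pi_0=P(\mathcal F)$. We use the following conditions.

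(i) $K$ is the standard normal density $\phi$, $nh^3\to\infty$, and $h=O(n^{-\epsilon})$ for some $\epsilon>0$.

(ii) $f$ is bounded and unimodal.

(iii) $P(A\cup\mathcal F)=1$.

Conditions (ii) and (iii) allow jumps, cusps and plateaux. Define $f^\circ$ to equal $E\hat f$ on $\mathcal F$ and $\hat f$ elsewhere. This is the ordinary estimator with its noise deleted wherever $f$ is flat.

**Theorem 3.1.** *Assume* (i) *and* (ii). *There are constants $c_*>0$, depending only on $\epsilon$, and $C_*$, absolute, such that the following hold with $T_-=\tau(c_*t_n)^{1/2}$ and $T_+=\tau(C_*t_n)^{1/2}$.*

(a) *We have*
$$T_--o_p(\sigma+T_-)\le\|\tilde f-f\|\le T_++o_p(T_+)+O_p(\mathrm{MISE}^{1/2}).\tag{3.1}$$

(b) *If* (iii) *also holds, then*
$$T_--o_p(\sigma+T_-)\le\|\tilde f-f^\circ\|\le T_++o_p(\sigma+T_+).\tag{3.2}$$

Theorem 3.1 imposes no tail condition. The next result identifies the tails for which $T_-$ and $T_+$ are negligible.

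**Theorem 3.2.** *Assume* (i) *and* (ii).

(a) *If* (iii) *holds and $\Psi(t)\to0$ as $t\downarrow0$, then*
$$\frac{\|\tilde f-f\|^2}{\|\hat f-f\|^2}=1-\frac{\pi_0R}{nh\,\mathrm{MISE}}+o_p(1).\tag{3.3}$$

(b) *Suppose* (iii) *holds and $h(n+1)=O\{h(n)\}$. Then $\|\tilde f-\hat f\|=o_p(\sigma)$ if and only if $\pi_0=0$ and $\Psi(t)\to0$ as $t\downarrow0$.*

(c) *Suppose $h(n+1)=O\{h(n)\}$ and $\mathrm{MISE}=O(\sigma^2)$. Then $\|\tilde f-f\|/\|\hat f-f\|=O_p(1)$ if and only if $\Psi(t)=O(1)$ as $t\downarrow0$.*

When $\pi_0=0$, (3.3) is the conclusion of Hall and Huang's equivalence theorem. When $\pi_0>0$, tilting removes the proportion $\pi_0$ of the integrated variance. The extra assumptions in (c) hold if $h\asymp n^{-1/5}$ and $f$ has two square-integrable derivatives.

We have not identified the best values of $c_*$ and $C_*$. Also, in the borderline case $0<\limsup_{t\downarrow0}\Psi(t)<\infty$, part (b) shows that the two estimators are not equivalent, but we do not determine the limit of their error ratio.

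Our last result retains all of Hall and Huang's assumptions other than those on the tails:

(H) $K$ is a symmetric, strictly unimodal density with support $[-1,1]$, and $K''$ is Hölder continuous on the line with exponent $\nu\in(0,1]$. The bandwidth satisfies $h\asymp n^{-1/5}$. The density $f$ is unimodal and has two bounded, square-integrable derivatives. In the interior of its support $f'$ vanishes only at the mode $m$, and $f''$ is continuous near $m$ with $f''(m)<0$.

**Theorem 3.3.** *Assume* (H), *and either* (a) $E|X|^{5/2}<\infty$, *or* (b) $f(x)\asymp|x|^{-r}$ *as $|x|\to\infty$, where $r>(7+4\nu)/(2+4\nu)$. Then $\|\tilde f-\hat f\|=o_p(n^{-2/5})$, and $\|\tilde f-f\|/\|\hat f-f\|\to1$ in probability.*

By Section 4.1, case (a) strictly contains Hall and Huang's equivalence result for $\tilde f$. For the triweight kernel $\nu=1$, so (b) requires only $r>11/6$ and covers the Cauchy density. We do not claim that the conditions of Theorem 3.3 are necessary.

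## 4. Examples

### 4.1. The earlier tail hypothesis

Put $\bar F(x)=P(X>x)$. Hall and Huang's condition for equivalence requires points $\beta=\beta(n)$, and constants $c>0$ and $0<\delta<1$, such that
$$\bar F(\beta)=o(n^{-2/5}),\qquad f'^2/f\ge c\,n^{-2(1-\delta)/5}\ \text{ on }(m+1,\beta).$$

Suppose the support is unbounded on the right. For large $x$, let $n$ be the least integer with $n^{-2/5}\le\bar F(x)$. Then $x<\beta(n)$, and so $f'(x)^2/f(x)\ge c_1\bar F(x)^{1-\delta}$. Hence $-f^{1/2}f'\ge c_2f\bar F^{(1-\delta)/2}$. Integrating over $(x,\infty)$ gives $f\ge c_3\bar F^{1-\delta/3}$. The positive function $\bar F^{\delta/3}$ then has derivative at most $-c_3\delta/3$ on a half-line, which is impossible. The same argument applies on the left, so the support must be compact.

### 4.2. Light and power-law tails

If $E[|X|\{\log(2+|X|)\}^{3/2}]<\infty$, then $\Psi(t)\to0$. To see this, put $L=\{\log(1/t)\}^{3/2}$ and use the bound $\lambda(t)\le2tx+P(|X|>x)$ with $x=\delta(tL)^{-1/2}$, where $\delta>0$ is arbitrary. This gives $\lambda(t)^2=o(t/L)$, and $\tau\le t\lambda+\lambda^2/\ell$.

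If $f(x)\asymp|x|^{-r}$ for any $r>1$, then $\tau(t)\asymp t^{2-1/r}$, and again $\Psi(t)\to0$. Under (i), the error ratio therefore converges to 1 for the normal, logistic, exponential and all Student densities.

### 4.3. Logarithmic tails

Let $f(x)\asymp|x|^{-1}(\log|x|)^{-1-a}$ as $|x|\to\infty$, where $a>0$. Writing $s=\log(1/t)$, we have
$$\ell(t)\asymp t^{-1}s^{-1-a},\qquad\lambda(t)\asymp s^{-a},\qquad\tau(t)\asymp t\,s^{1-a}.$$
Thus $\Psi(t)\to0$ if and only if $a>5/2$.

Suppose $a<5/2$, $K=\phi$, $h\asymp n^{-1/5}$, and $f$ is unimodal with two square-integrable derivatives. By (3.1), $\|\tilde f-f\|^2$ is of exact order $n^{-4/5}(\log n)^{5/2-a}$ in probability. Here the constraint slows the rate of convergence, although the true density satisfies it.

## 5. Technical Arguments

Conditions (i) and (ii) are in force until the proof of Theorem 3.3. The letters $c$ and $C$ denote generic positive constants. Let $P_n$ be the empirical measure, $f_h=\phi_h*f$, and $Z=\hat f-f_h=\phi_h*(P_n-P)$.

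Let $\mathcal E$ be the event that every interval of probability at least $2n^{-1}\log n$ contains an observation. The distribution of uniform spacings shows that $\mathcal E$ fails with probability at most $(n+1)(1-2n^{-1}\log n)^n\to0$.

For nonrandom $v\in L_2$, direct moment calculations give
$$E\Big(\int vZ\Big)^2\le n^{-1}\|v\|^2\sup f,\tag{5.1}$$
$$\sup_xEZ(x)^4=O(\sigma^4),\qquad \sigma^{-2}EZ^2=h\,\phi_h^2*f-hf_h^2\to Rf\ \text{ in }L_1.\tag{5.2}$$
For fixed $x\ne y$ we have
$$\operatorname{cov}\{Z(x)^2,Z(y)^2\}=2\operatorname{cov}\{Z(x),Z(y)\}^2+O(\sigma^6)=o(\sigma^4).$$
Apply dominated convergence to the variance on bounded sets, and use (5.2) for the remainder. This shows that, for each fixed measurable $B$,
$$\|Z1_B\|^2=\{RP(B)+o_p(1)\}\sigma^2.\tag{5.3}$$

We need four lemmas. The first two replace a unimodal function by weights on the data.

**Lemma 5.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\mathcal Y$ be a locally finite set such that every real number is within $\Delta$ of $\mathcal Y$. Then there is a measure $\Lambda\ge0$ on $\mathcal Y$ such that*
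$$\big|\Lambda(J)-|J|\big|\le C_0\Delta\quad\text{for every bounded interval }J,\tag{5.4}$$
*and, whenever $c_0h\ge\Delta$ and $k=0,1,2$,*
$$\sup_x h^k\big|(\phi_h*\Lambda-1)^{(k)}(x)\big|\le C_0\exp\{-c_0^2h^2/(4\Delta^2)\}.\tag{5.5}$$

**Proof.** Fix a real, even Schwartz function $\rho$ whose Fourier transform equals 1 on $[-1,1]$. Put $c_0=(4\|\rho'\|_1)^{-1}$, $\omega=c_0/\Delta$ and $\rho^\omega(x)=\omega\rho(\omega x)$.

For bounded measurable $w$, let $\Lambda_w$ be the image of $w(y)\,dy$ under a map that sends $y$ to a nearest point of $\mathcal Y$. Put $D_w=\Lambda_w-w\,dy$. No point moves further than $\Delta$. Hence, for Schwartz functions $\psi$ and bounded intervals $J$,
$$\Big|\int\psi\,dD_w\Big|\le2\Delta\|w\|_\infty\|\psi'\|_1,\qquad|D_w(J)|\le4\Delta\|w\|_\infty.\tag{5.6}$$

The linear map $w\mapsto\rho^\omega*D_w$ therefore has norm at most $1/2$ on $L_\infty$. So the equation $w=1-\rho^\omega*D_w$ has a solution, which satisfies $\|w\|_\infty\le2$ and $\|w-1\|_\infty\le1$. Thus $\Lambda=\Lambda_w$ is nonnegative, and
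$$\Lambda-dy=D_w-\rho^\omega*D_w.$$
The second part of (5.6) gives (5.4).

The first part of (5.6) bounds the left side of (5.5) by $4(\Delta/h)\|v\|_1$, where $v=\phi^{(k+1)}-\rho^{\omega h}*\phi^{(k+1)}$. The Fourier transform $\hat v$ vanishes on $[-\omega h,\omega h]$. Both it and its derivative are bounded by $C(1+\xi^4)e^{-\xi^2/2}$. Since $\|v\|_1\le C(\|\hat v\|+\|\hat v'\|)$, (5.5) follows. ∎

For an interval $J$, put $\Delta(J)=4\log n/(n\inf f)$, where the infimum is over the interior of $J$. Put $\Delta(J)=0$ if the interior is empty. For a unimodal function $g\ge0$, define
$$\Gamma(g)=\int_0^\infty\Delta(\{g>y\})\,dy.$$

**Lemma 5.2.** *There is an absolute constant $C_*$ such that, with $t=C_*t_n$, the following holds on $\mathcal E$ for all large $n$. For each unimodal $g$ that vanishes outside $S(t)$ and satisfies $0\le g\le n$, there is a nonzero measure $\mu\ge0$ on the sample such that $\phi_h*\mu$ is unimodal and*
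$$h^{1/2}\|\phi_h*\mu-\phi_h*g\|+\Big|\mu(\mathbb R)-\int g\Big|\le C\{\Gamma(g)+n^{-1}\}.\tag{5.7}$$

**Proof.** *Construction.* Write $\ell=\ell(t)$. For large $n$ we have $n^{-1}\le h\le\ell\le t^{-1}\le n$.

The nonempty sets $\{g>y\}$, $y\ge0$, are nested intervals. By interpolating their endpoints, embed their closures in an increasing family of closed intervals $J(s)$, $0\le s\le\ell$, where $|J(s)|=s$ and $J(\ell)$ is the closure of $S(t)$. For $s>\ell$, continue by extending both ends equally. The endpoints of $J(s)$ are continuous in $s$.

Let $N=n^4$, $J_j=J(j\ell/N)$ and $\Delta_j=\Delta(J_j)$. In the formula $g=\int_0^\infty1_{\{g>y\}}\,dy$, replace each nonempty level set by the largest $J_j$ contained in its closure. Ignoring the single point $J_0$, this gives coefficients $u_1,\ldots,u_N\ge0$ with
$$\sum u_j\le n,\qquad\sum u_j\Delta_j\le\Gamma(g),\qquad\Big\|g-\sum u_j1_{J_j}\Big\|_1\le n^{-2}.$$
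Put $w_j=u_j+n^{-7}$. This adds at most $n^{-2}$ to the left side of each of these three inequalities.

For $1\le j\le N$, let $\mathcal Y_j$ consist of the observations in $J_j$ and the multiples of $\Delta_j/2$ outside $J_j$. On $\mathcal E$, every real number is within $\Delta_j$ of $\mathcal Y_j$. Let $\Lambda_j$ be the measure given by Lemma 5.1. Since
$$\Delta_j\le\frac{4\log n}{nt}=\frac{4h}{C_*(\log n)^{1/2}},$$
we can fix $C_*$ so that the right side of (5.5) is at most $C_0n^{-20}$ for every $j$. Define
$$\mu=\sum_{j=1}^Nw_j1_{J_j}\Lambda_j.$$
This measure is supported on the sample, and is nonzero by (5.4).

*Accuracy.* Let $J$ be an interval or half-line whose interior does not contain $x$. Then $\phi_h(x-\cdot)1_J$ is a mixture of indicators of bounded intervals, with total weight $\phi_h\{\operatorname{dist}(x,J)\}$. By (5.4), its integral against $\Lambda_j-dy$ is at most $C_0\Delta_j$ times this weight in absolute value.

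Write $J_j=[a_j,b_j]$. If $x\notin J_j$, apply this remark to $J_j$. If $x\in J_j$, apply it to the two complementary half-lines and use (5.5). In either case
$$\big|\phi_h*\{1_{J_j}(\Lambda_j-dy)\}(x)\big|\le C_0\Delta_j\{\phi_h(x-a_j)+\phi_h(x-b_j)\}+C_0n^{-20}1_{J_j}(x).$$
Take $L_2$ norms and sum with weights $w_j$. Together with $\|\phi_h*v\|\le h^{-1/2}\|v\|_1$, this bounds the first term in (5.7). The second is bounded using (5.4).

*Unimodality.* Let $x$ be a critical point of $G=\phi_h*\mu$. Necessarily $x\in J_N$. It suffices to prove that $G''(x)<0$.

By continuity there is an interval $[a,b]=J(s)$, with $s\le\ell+2h$, for which $(x-a)(b-x)=h^2$. Put
$$q(y)=(y-a)(y-b)=(y-x)^2-h^2+\gamma(y-x),$$
where $\gamma=2x-a-b$ satisfies $|\gamma|\le3n$. Then
$$q(y)\phi_h(x-y)=h^4\phi_h''(x-y)+\gamma h^2\phi_h'(x-y).\tag{5.8}$$
As $G'(x)=0$, it follows that
$$h^4G''(x)=\sum_jw_jQ_j,\qquad Q_j=\int_{J_j}q(y)\phi_h(x-y)\,\Lambda_j(dy).$$
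By (5.5) and (5.8), the corresponding integral over the whole line is at most $Cn^{-19}$ in absolute value.

The function $q$ is nonpositive on $[a,b]$ and positive outside it. Each $J_j$ either is contained in $[a,b]$ or contains it. Let $B_j$ be $J_j$ in the first case and its complement otherwise. Then
$$Q_j\le Cn^{-19}-\int_{B_j}|q(y)|\phi_h(x-y)\,\Lambda_j(dy).\tag{5.9}$$

Consider the least $j$ for which $x\in J_j$ and $|J_j|\ge h$. Since $\ell/N\le h$, an endpoint of $J_j$ is within $2h$ of $x$. So both $J_j$ and its complement contain an interval of length $h$ inside $[x-3h,x+3h]$.

Delete the points within $h/8$ of $a$ or $b$. There remains a subinterval of $B_j$, of length $h/6$, on which $|q|\ge h^2/64$ and $\phi_h(x-\cdot)\ge\phi(3)/h$. By (5.4), its $\Lambda_j$-measure is at least $h/7$ for large $n$. For this $j$, the integral in (5.9) is therefore at least $ch^2$. Hence
$$h^4G''(x)\le Cn^{-18}-cn^{-7}h^2<0$$
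for large $n$, because $h\ge n^{-1}$. ∎

The next lemma adds the sampling noise on $A$ to $f$ without destroying unimodality.

**Lemma 5.3.** *There are constants $y_n\ge1/\log n$ and random unimodal functions $f^\dagger$ such that, for large $n$, $f^\dagger=f$ where $f\le y_n$, and $y_n\le f^\dagger\le1+\sup f$ elsewhere. Moreover,*
$$\|\phi_h*(f^\dagger-f)-Z1_A\|+\Big|\int(f^\dagger-f)\Big|=o_p(\sigma).\tag{5.10}$$

**Proof.** Fix $\delta,\theta\in(0,1)$ and $M>0$, and let $m$ be a mode of $f$. Let $B$ be the set of $x$ such that $|x-m|\ge\delta$ and
$$|f(z)-f(x)|\ge\delta|z-x|\quad\text{whenever }|z-x|<\delta.$$
On $B$ we have $f\ge\delta^2$, so $B$ is bounded. Every continuity point of $f$ in the closure of $B$ belongs to $B$, so $B$ differs from its closure by a countable set. As $\delta\downarrow0$, $B$ increases to $A$ up to a null set. By monotonicity, if $z\in B$ and $x$ is on the same side of $m$, then
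$$|f(z)-f(x)|\ge\delta\min(\delta,|z-x|).\tag{5.11}$$

Put $Y=\phi_{\theta h}*(P_n-P)$, and let $Y^*$ be $Y$ truncated to $[-M\sigma,M\sigma]$. For $x>m$ define
$$U(x)=\sup_{z\in B,\ z\ge x}(f+Y^*)(z),\qquad L(x)=\inf_{z\in B,\ m<z\le x}(f+Y^*)(z),$$
with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$, and put $f^\dagger=\max\{U,\min(f,L)\}$. Use the reflected definition for $x<m$, and put $f^\dagger(m)=f(m)+M\sigma$.

Then $f^\dagger$ is unimodal and $|f^\dagger-f|\le M\sigma$. Once $M\sigma\le\delta^2/2$, we have $f^\dagger=f$ where $f\le\delta^2/2$, and $f^\dagger\ge\delta^2/2$ elsewhere.

Fix $x\ne m$. If $x$ is outside the closure of $B$, then (5.11) gives $f^\dagger(x)=f(x)$ for large $n$. Suppose instead that $x\in B$. Since $nh^3\to\infty$ we have $\sigma=o(h)$, and
$$\sup_{|z-x|\le h}|Y'(z)|\le|Y'(x)|+\int_{x-h}^{x+h}|Y''|=O_p(\sigma/h)=o_p(1).$$
Also $2M\sigma<\delta h$ for large $n$. With probability tending to 1, therefore, $|Y^*(z)-Y^*(x)|\le\delta\min(\delta,|z-x|)$ for all $z$. On that event (5.11) gives $U(x)=L(x)=f^\dagger(x)=(f+Y^*)(x)$.

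Thus $r=f^\dagger-f-Y^*1_B$ is bounded by $2M\sigma$ and is supported in a fixed bounded set. At almost every $x$ it vanishes with probability tending to 1. Hence $E\|r\|^2=o(\sigma^2)$. Almost everywhere,
$$\begin{aligned}\phi_h*(f^\dagger-f)-Z1_A={}&\phi_h*r+\phi_h*\{(Y^*-Y)1_B\}+\{\phi_h*(Y1_B)-1_B\,\phi_h*Y\}\\&+1_B(\phi_h*Y-Z)-Z1_{A\setminus B}.\end{aligned}$$
After division by $\sigma^2$, the expected squared norms of the five terms are bounded as follows.

- The first is $o(1)$.
- The second is at most $C(\delta,\theta)M^{-2}$, since $|Y^*-Y|\le Y^2/(M\sigma)$ and $\sup_xEY(x)^4=O(\sigma^4)$.
- By Jensen's inequality, the third is at most $C(\theta)\iint\phi_h(x-y)|1_B(x)-1_B(y)|\,dx\,dy=o(1)$.
- The fourth is at most $\|\phi_{\sqrt{1+\theta^2}}-\phi\|^2$.
- By (5.2), the fifth is $RP(A\setminus B)+o(1)$.

Similarly, $\int(f^\dagger-f)=\int r+\int_B(Y^*-Y)+\int_BY$ has expected absolute value at most $\{C(\delta,\theta)M^{-1}+o(1)\}\sigma$. Here we used the analogue of (5.1) for $Y$.

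All the limiting bounds can be made arbitrarily small by choosing first $\delta$ and $\theta$, and then $M$. Letting these parameters vary sufficiently slowly with $n$ proves the lemma, with $y_n=\delta^2/2$. ∎

The last lemma shows that a gap in the sample prevents a mixture from being too nearly constant.

**Lemma 5.4.** *There is an absolute constant $a>0$ such that the following holds for all sufficiently large $\omega$. If a finite measure $\mu\ge0$ puts no mass on $[z-ah/\omega,z+ah/\omega]$, then $G=\phi_h*\mu$ satisfies*
$$G(z)\le e^{2\omega^2}\int\phi(u)\,|G(z+hu)-G(z)|\,du.\tag{5.12}$$

**Proof.** By translation and scaling we may take $z=0$ and $h=1$. Fix a nonzero, real, even Schwartz function $r$ whose Fourier transform is supported in $[-1/2,1/2]$. Choose $a$ so large that $\psi_0(y)=(y^2-a^2)r(y)^2$ has negative integral. We can write $\psi_0(y)=\int_{-1}^1e^{i\xi y}k(\xi)\,d\xi$, where $k$ is bounded, real and even.

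Put $\psi(y)=\psi_0(\omega y)\phi_{\sqrt2}(y)$. Then $\int\psi\,d\mu\ge0$, whereas dominated convergence gives $\int\psi\le-c/\omega$ for large $\omega$. The identity
$$e^{i\xi y}\phi_{\sqrt2}(y)=e^{\xi^2}\int\phi(y-u)\,e^{2i\xi u}\phi(u)\,du$$
shows that $\psi=\phi*v$ for a real function $v$ satisfying $|v|\le Ce^{\omega^2}\phi$ and $\int v=\int\psi$. Consequently
$$0\le\int\psi\,d\mu=\int vG\le-\frac c\omega\,G(0)+Ce^{\omega^2}\int\phi(u)|G(u)-G(0)|\,du,$$
which implies (5.12). ∎

**Proof of Theorem 3.1.** *Step 1: the upper bound in* (3.1). Put $t=C_*t_n$, $\ell=\ell(t)$ and $\lambda=\lambda(t)$. For large $n$ we have $t<y_n$, and
$$g=(f^\dagger+\lambda/\ell)1_{S(t)}=f^{[t]}+(f^\dagger-f)$$
satisfies the assumptions of Lemma 5.2.

For $y\ge0$, write $z=y-\lambda/\ell$. The level set $\{g>y\}$ equals $S(t)$ if $z<t$, equals $S(z)$ if $t\le z<y_n$, and is contained in $S(y_n)$ if $z\ge y_n$. Hence
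$$\Gamma(g)\le\frac{4\log n}{n}\Big\{1+\frac{\lambda}{\ell t}+\log\frac{y_n}t+\frac{1+\sup f}{y_n}\Big\}=O\{n^{-1}(\log n)^2+hT_+\}.$$
Here we used $\lambda/\ell\le T_+\ell^{-1/2}$ and the fact that $\ell$ is bounded away from 0. It follows that $h^{-1/2}\{\Gamma(g)+n^{-1}\}=o(\sigma+T_+)$.

Let $\mu$ be the measure in Lemma 5.2. By (5.7) and (5.10), $\mu(\mathbb R)=1+o_p(\sigma+T_+)$. The function $G=\phi_h*\mu/\mu(\mathbb R)$ is a unimodal tilted estimator, and
$$\big\|G-\hat f-\phi_h*(f^{[t]}-f)+Z1_{A^c}\big\|=o_p(\sigma+T_+).$$
The function $\phi_h*(f^{[t]}-f)$ is nonrandom and has norm at most $T_+$. By (5.1), its inner product with $Z1_{A^c}$ is $O_p(n^{-1/2}T_+)$. Using (5.3) and the minimising property of $\tilde f$, we obtain
$$\|\tilde f-\hat f\|^2\le T_+^2+RP(A^c)\sigma^2+o_p(\sigma^2+T_+^2).\tag{5.13}$$
Since $\sigma^2=O(\mathrm{MISE})$, the upper bound in (3.1) follows. In particular, $\|\tilde f-f\|\to0$ in probability.

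*Step 2: the upper bound in* (3.2). Fix a bounded interval $J$. For every subinterval $J'$,
$$\Big|\int_{J'}Z\Big|\le|J'|^{3/4}\Big(\int_JZ^4\Big)^{1/4},\qquad\Big|\int_{J'}Z\Big|\le2\sup_x\big|(P_n-P)(-\infty,x]\big|.$$
Take the geometric mean of these bounds with weights $4/5$ and $1/5$. This gives $|\int_{J'}Z|\le W|J'|^{3/5}$, where $W=O_p(\sigma h^{1/10})$ does not depend on $J'$.

If $v$ is unimodal and $y>0$, then $J\cap\{v>y\}$ is an interval, and $J\cap\{v<-y\}$ is a union of at most two intervals. So, simultaneously for all unimodal $v$,
$$\Big|\int_JvZ\Big|\le3W\int_0^\infty\min\big(|J|,\ y^{-2}\|v1_J\|^2\big)^{3/5}dy\le C(J)\,W\|v1_J\|.\tag{5.14}$$

Put $H=\tilde f-f^\circ$. On a compact interval $J\subset\mathcal F$, $f$ is constant and $f_h-f=o(\sigma)$ uniformly. Thus $H$ differs there from a unimodal function by $o(\sigma)$, and (5.14) gives $\int_JHZ=o_p(\sigma)(\sigma+\|H\|)$.

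Finitely many disjoint such intervals cover all of $\mathcal F$ except a set of arbitrarily small probability. On that set use (5.3) and the Cauchy–Schwarz inequality. We conclude that $\int_{\mathcal F}HZ=o_p(\sigma)(\sigma+\|H\|)$. Since $\tilde f-\hat f=H-Z1_{\mathcal F}$,
$$\|\tilde f-\hat f\|^2=\{1+o_p(1)\}\|H\|^2+\{R\pi_0+o_p(1)\}\sigma^2.\tag{5.15}$$
Under (iii), $P(A^c)=\pi_0$. Comparing (5.13) with (5.15) proves the upper bound in (3.2).

*Step 3: the estimator barely extends beyond $S(c_*t_n)$.* With $a$ as in Lemma 5.4, put
$$\eta=\epsilon/10,\qquad\omega^2=\eta\log n,\qquad c_*=\eta^{3/2}/(4a).$$
Now let $t=c_*t_n$, and let $\alpha<\beta$ be the endpoints of $S(t)$.

The interval $(\beta,\beta+h^{1/2})$ contains at least $cn^{5\eta}/\log n$ disjoint cells of length $2h\log n$. Call a cell *marked* if its central closed subinterval of length $2ah/\omega$ contains no observation. That subinterval has probability at most $2aht/\omega=\eta(\log n)/(2n)$. So, for large $n$, each cell is marked with probability at least $n^{-\eta}$.

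The marks are pairwise nonpositively correlated, because $(1-p-q)^n\le(1-p)^n(1-q)^n$. Put $k=\lceil n^{3\eta}\rceil$. By Chebyshev's inequality, with probability tending to 1 there are at least $2k+1$ marked cells.

Let $[u,v]$ be a marked cell on which $\tilde f$ is nonincreasing. Put $\xi_n=h^{-1}\int_{|x|>\log n}\phi(x)\,dx$, which decreases faster than every power of $n$. Since $0\le\tilde f\le h^{-1}$, applying (5.12) at the centre of the cell gives $\tilde f(v)\le n^{2\eta}\{\tilde f(u)-\tilde f(v)+\xi_n\}$. Therefore
$$\tilde f(v)\le(1+n^{-2\eta})^{-1}\tilde f(u)+\xi_n.$$

Fix a mode of $\tilde f$. If $k$ marked cells lie to its right, iteration gives, for large $n$,
$$\sup_{x\ge\beta+h^{1/2}}\tilde f(x)\le h^{-1}(1+n^{-2\eta})^{-k}+k\xi_n\le n^{-10}.$$
Otherwise $k$ marked cells lie to its left, and the reflected argument gives $\tilde f\le n^{-10}$ on $(-\infty,\beta]$. This alternative has probability tending to 0, by the consistency proved in Step 1.

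The left tail is treated in the same way. So, with probability tending to 1, $\tilde f\le n^{-10}$ outside $[\alpha-h^{1/2},\beta+h^{1/2}]$. Since $\hat p_i\phi_h(0)\le\tilde f(X_i)$, the observations outside this interval have total weight $O(n^{-9})$. Putting $S^+=[\alpha-2h^{1/2},\beta+2h^{1/2}]$, we deduce that
$$\int_{\mathbb R\setminus S^+}\tilde f+\big\|\tilde f\,1_{\mathbb R\setminus S^+}\big\|=O_p(n^{-9}).\tag{5.16}$$

*Step 4: the lower bounds.* Define a seminorm by
$$\mathcal N(v)^2=\int_{\mathbb R\setminus S^+}v^2+|S^+|^{-1}\Big(\int_{S^+}v\Big)^2.$$
Then $\mathcal N(v)\le\|v\|$. Both $\tilde f$ and $f$ integrate to 1. Also $f\le t=o(\sigma)$ on $S^+\setminus S(t)$, a set of measure $4h^{1/2}$. Hence (2.1) and (5.16) give
$$\mathcal N(\tilde f-f)\ge\{1-o(1)\}T_--o_p(\sigma).$$
This proves the lower bound in (3.1).

For the lower bound in (3.2) it remains to show that $\mathcal N(f^\circ-f)=o_p(\sigma)$. Put $f_1=\min(f,t)$ and $f_2=f-f_1$. Then
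$$f^\circ-f=(\phi_h*f_1-f_1)+(\phi_h*f_2-f_2)+Z1_{\mathcal F^c}.$$
The first term is bounded by $t$. Its $L_1$ norm is at most $2th$, since $f_1$ has total variation at most $2t$. Its $L_2$ norm is therefore $o(\sigma)$.

The second term has integral 0. Since $f_2$ vanishes off $S(t)$, the $L_1$ and $L_2$ norms of this term outside $S^+$ decrease faster than every power of $n$.

For the third term, (5.1), (5.2) and $P(S^+)\to1$ give $E\,\mathcal N(Z1_{\mathcal F^c})^2=o(\sigma^2)$. ∎

**Proof of Theorem 3.2.** By (5.1)–(5.3),
$$\|\hat f-f\|^2=\{1+o_p(1)\}\mathrm{MISE},\qquad\|f^\circ-f\|^2=\{1+o_p(1)\}\mathrm{MISE}-R\pi_0\sigma^2.\tag{5.17}$$
Since $\log(1/t_n)\asymp\log n$, we have $T_+^2/\sigma^2\le C\Psi(C_*t_n)$. Thus $\Psi\to0$ implies $T_+=o(\sigma)$, and $\Psi=O(1)$ implies $T_+=O(\sigma)$. Part (a), and sufficiency in (b) and (c), now follow from Theorem 3.1, (5.15) and (5.17).

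For necessity, take any sequence $s_k\downarrow0$, and let $n_k$ be the largest $n$ with $c_*t_n\ge s_k$. The assumption on $h$ gives $t_n=O(t_{n+1})$, so $t_{n_k}\asymp s_k$. Since $\tau$ is nondecreasing,
$$T_-^2/\sigma^2\ge c\,\Psi(s_k)\quad\text{when }n=n_k.\tag{5.18}$$

If $\|\tilde f-\hat f\|=o_p(\sigma)$, then (5.15) gives $\pi_0=0$ and $\|H\|=o_p(\sigma)$. By (3.2), $T_-=o(\sigma)$, and (5.18) gives $\Psi\to0$.

If the ratio in (c) is $O_p(1)$, then (3.1) and (5.17) give $T_-=O(\sigma)$. By (5.18), $\Psi=O(1)$. ∎

**Proof of Theorem 3.3.** Here $\sigma\asymp h^2\asymp n^{-2/5}$. Following Hall and Huang, we add a small bump at the mode and discard the extreme observations. The new step is to retain much more of each tail, by applying linear binning (see Hall and Wand (1996)) with the observations as the grid.

*Step 1: choice of level.* In case (a) we may assume $\nu\le3/7$, since the Hölder exponent can be lowered. Put $Q=n^{(3+4\nu)/5}(\log n)^{-3}$. Under (H) the function $\ell$ is continuous, so there is $t=t(n)\to0$ with $\ell(t)=Qt^{1+\nu}$. Write $S$, $\ell$ and $\lambda$ for the values at this $t$, and put $\Delta=2\log n/(nt)$. We claim that
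$$\ell\,\Delta^{1+\nu}h^{-2-\nu}\to0,\qquad(\lambda+t\ell)^2/\ell=o(\sigma^2).\tag{5.19}$$
The first quantity is of order $(\log n)^{\nu-2}$. In particular, $\Delta=o(h)$.

For the second, note that $\lambda+t\ell=\int\min(f,t)$. In case (a), unimodality gives $f(x)=O(|x|^{-7/2})$, so $\ell=O(t^{-2/7})$ and $\lambda+t\ell=O(t^{5/7})$. Hence $t^{9/7+\nu}=O(Q^{-1})$, and
$$(\lambda+t\ell)^2/\ell=O(Q^{-1}t^{3/7-\nu})=O(Q^{-12/(9+7\nu)})=o(n^{-4/5}).$$
In case (b), $\ell\asymp t^{-1/r}$ and
$$(\lambda+t\ell)^2/\ell\asymp t^{2-1/r}\asymp Q^{-(2r-1)/\{1+(1+\nu)r\}}.$$
This is $o(n^{-4/5})$ by the assumption on $r$, proving (5.19).

*Step 2: construction.* On $S$ put $w(x)=1-|x-m|/(2\ell)$, which lies in $[1/2,1]$, and let $\kappa=(\lambda+t\ell)/\int_Sw$. Then $\kappa\ge t$ and $\kappa^2\ell=o(\sigma^2)$, so $\kappa=o(h^2)$. The function $g_0=(f-t+\kappa w)1_S$ is a density, and $\|g_0-f\|^2\le2\kappa^2\ell$.

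Work on $\mathcal E$. Let $S'=[X^-,X^+]$ be the convex hull of the observations in $S$. The spacings in $S'$, and the two components of $S\setminus S'$, have lengths at most $\Delta$ and probabilities at most $t\Delta$. Define
$$b(x)=(\log n)\{(h\log n)^2-(x-m)^2\}_+,\qquad g=g_01_{S'}+b.$$
We have $\|b\|+\int b=o(\sigma)$ and $\int_{S\setminus S'}g_0\le4\kappa\Delta$. Therefore
$$\|K_h*(g-f)\|+\Big|\int g-1\Big|=o(\sigma).\tag{5.20}$$

Fix a compact interval $J$ in the interior of the support of $f$, with $m$ as an interior point. Put $\chi=(f-t+b)/f$ on $J$ and $\chi=0$ elsewhere, so that $\chi\to1$ uniformly on $J$. For large $n$,
$$v=g-\chi f=\kappa w1_{S'}+(f-t)1_{S'\setminus J}\ge0.$$
Define a measure $\mu_v\ge0$ on the observations in $S'$ by $\int\psi\,d\mu_v=\int v\,\psi^{\rm lin}$, where $\psi^{\rm lin}$ is the linear interpolant of $\psi$ at those observations. Put $\mu=\chi P_n+\mu_v$ and $G=K_h*\mu$. Then
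$$G=K_h*g+V+e,\qquad V=K_h*\{\chi(P_n-P)\},\qquad e=K_h*\mu_v-K_h*v.$$

On a spacing of length $d$, the errors in interpolating $K_h$, $K_h'$ and $K_h''$ are at most $Cd^2h^{-3}$, $Cd^{1+\nu}h^{-3-\nu}$ and $Cd^\nu h^{-3-\nu}$, respectively. The integral of $v$ over any spacing is at most $2\kappa\Delta$, and $v\le\kappa$ on $J$. The spacings that meet $[x-h,x+h]$ have total length at most $4h$. Summing over them gives, uniformly,
$$|e|\le C\kappa,\qquad|e'|\le C\kappa\Delta^{1+\nu}h^{-2-\nu}=o(\kappa/\ell),\qquad|e''|\le C\kappa h^{-2}=o(1),\tag{5.21}$$
where the last bound holds in a fixed neighbourhood of $m$. Since $e$ is supported in an interval of length $\ell+2h$, we also have $\|e\|=o(\sigma)$.

The function $V$ vanishes at distances greater than $h$ from $J$. Apply Bernstein's inequality on a grid of polynomial size, and use the Hölder continuity of $K'$ and $K''$ between grid points. This gives
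$$\sup|V'|=O_p\{h(\log n)^{1/2}\},\qquad\sup|V''|=O_p\{(\log n)^{1/2}\}.\tag{5.22}$$

*Step 3: unimodality.* The following statements hold with probability tending to 1. Put $d_n=h(\log n-1)$. On $[m-d_n,m+d_n]$ we have $(K_h*g)''\le C-2\log n$, because $f''$ is bounded and $w$ is concave. By (5.21) and (5.22), $G''<0$ there.

Now let $m+d_n\le x\le X^+$. Since $g$ is nonincreasing on $(m,\infty)$, and half the mass of $K_h(x-\cdot)$ lies in $[x-h,x]$,
$$(K_h*g)'(x)\le-\frac{\kappa}{4\ell}+\frac12\sup_{[x-h,x]}f'.$$
The first term on the right dominates $e'$. The second is nonpositive. If $x$ is within $h$ of $J$, then by (H) it is at most $-ch\log n$, and so dominates $V'$. Hence $G'(x)<0$.

To the right of $X^+$ every kernel component of $G$ is nonincreasing. The left side is treated symmetrically, so $G$ is unimodal.

*Step 4: distance from $\hat f$.* By (5.20), $\mu(\mathbb R)=\int g+\int\chi\,d(P_n-P)=1+o_p(\sigma)$. Moreover,
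$$G-\hat f=K_h*(g-f)+e-K_h*\{(1-\chi)(P_n-P)\}.$$
The first two terms have norm $o(\sigma)$. The expected squared norm of the third is at most
$$R\sigma^2\int(1-\chi)^2f=\{RP(J^c)+o(1)\}\sigma^2.$$
With probability tending to 1, $G/\mu(\mathbb R)$ is a unimodal tilted estimator, and so is at least as far from $\hat f$ as $\tilde f$ is. Since $P(J^c)$ can be made arbitrarily small, $\|\tilde f-\hat f\|=o_p(\sigma)$.

Finally, under (H), $\|\hat f-f\|^2/\mathrm{MISE}\to1$ in probability and $\mathrm{MISE}\asymp n^{-4/5}$; see formula (5.38) of Hall and Huang (2002). The assertion about the error ratio follows from the triangle inequality. ∎
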